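\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}

\begin{document}

\title{Finite observation sets with weak* stable prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G25, 42A10, 42A15.}

\begin{abstract}
Let $S$ be a set of $N$ non-zero points of $\mathbb R^{d_1}\times\Z^{d_2}$, and let $d_p(\mu;S)$, $p\in(0,\infty)$, be the error of approximating the function $1$ in $L^p(\mu)$ by trigonometric polynomials with frequencies in $S$. We determine all finite $S$ for which this error is continuous along every weak* convergent sequence of measures, degenerate limits included. If $N\ge5$, the set $S$ has to be a multiple of a block $\{a,\dots,b\}$ of positive integers, of such a block together with the point $a+b$, or of the latter set without the midpoint of the block. Four more families occur for $N=4$, and for $N\le3$ the criterion is a divisibility condition. The same sets are exactly those for which the coefficients of the best linear predictor are bounded over all complex-valued weakly stationary processes with linearly independent observations. For these sets the mean square prediction error is a Lipschitz function of the covariances.
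\end{abstract}

\maketitle

\section{Introduction}

A predictor based on finitely many observations is computed from finitely many covariances, and these are known only approximately. If the covariance matrix of the observations is close to a singular one, small errors in its entries can change the outcome completely. Whether this can happen at all depends on where the observations are taken. The present paper finds all positions for which it cannot.

Let $G=\mathbb R^{d_1}\times\Z^{d_2}$, let $\Gamma$ be its dual group and $e_x$ the character of $\Gamma$ given by $x\in G$. For a non-empty set $S\subseteq G\setminus\{0\}$ let $\cT=\cT(S)$ be the complex linear span of the $e_s$, $s\in S$. By a measure we mean a finite non-zero non-negative Borel measure on $\Gamma$. No symmetry is required, so the underlying processes are complex-valued. In the notation of Frank and Klotz \cite{FK},
\[
 d_p(\mu)=d_p(\mu;S):=\inf_{\tau\in\cT}\int|1-\tau|^p\,d\mu,\qquad p\in(0,\infty),
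\]
is the prediction error. For $p>1$ the metric projection $\phi_{\mu,p}$ of $1$ is the predictor. If $\mu\ll\nu$, then $d_p(\nu,\mu):=\int|1-\phi_{\nu,p}|^p\,d\mu$ is the true error of the predictor computed from $\nu$. Continuing work of Rozanov on a problem of Kolmogorov, Frank and Klotz study when $\mu_n\to\mu_0$ implies
\begin{itemize}
\item[(R1)] $\lim d_p(\mu_n)=d_p(\mu_0)$,
\item[(R2)] $\lim d_p(\mu_n,\mu_0)=d_p(\mu_0)$,
\item[(R3)] $\lim\int|\phi_{\mu_0,p}-\phi_{\mu_n,p}|^p\,d\mu_0=0$.
\end{itemize}
We are concerned with weak* convergence, that is, convergence of the integrals of all bounded continuous functions. For $G=\Z$ this is just convergence of the covariances.

Let $S$ have $N$ elements. By \cite[Theorem 6.2(i)]{FK}, weak* convergence yields (R1) if $d_p(\mu_0)=0$ or if $\cT$ has dimension $N$ in $L^p(\mu_0)$. What happens in smaller dimension is left open there. It is easy to see that (R1) may fail. Take $S=\{1,3\}$ and identify $\Gamma$ with the unit circle. Then $d_2(\delta_1+\delta_{-1})=2$, whereas $d_2(\delta_1+\delta_z)=0$ for all $z\ne-1$. We therefore ask which sets $S$ need no assumption on $\mu_0$. Throughout the paper, intervals which occur as sets of frequencies consist of integers.

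\begin{theorem}\label{main}
Let $S\subseteq G\setminus\{0\}$ have $N$ elements, $N\in\mathbb N$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] For some $p\in(0,\infty)$, {\rm(R1)} holds for all weak* convergent sequences.
\item[(ii)] The same is true for every $p\in(0,\infty)$.
\item[(iii)] On any $N$ points of $\Gamma$ the function $1$ coincides with an element of $\cT$.
\item[(iv)] The coefficients of $\phi_{\mu,2}$ are bounded on the set of all $\mu$ for which $\cT$ has dimension $N$ in $L^2(\mu)$.
\item[(v)] $S=\{sx:s\in S_0\}$, where $x\in G\setminus\{0\}$ and $S_0\subseteq\mathbb N$ is of one of the following types:
\begin{itemize}
\item[(a)] $[a,b]$, where $1\le a\le b$;
\item[(b)] $[a,b]\cup\{a+b\}$, where $1\le a\le b$;
\item[(c)] $\big([a,b]\setminus\{\frac{a+b}2\}\big)\cup\{a+b\}$, where $1\le a<b$ and $a+b$ is even;
\item[(d)] $2j+\{0,1,2,4\}$, $2j+\{0,2,3,4\}$, $6j+\{0,2,3,6\}$ or $6j+\{0,3,4,6\}$, where $j\in\mathbb N$;
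\item[(e)] $N\le3$, and each non-zero difference of two elements of $S_0$ divides an element of $S_0$.
\end{itemize}
\end{itemize}
\end{theorem}

We call these sets \emph{stable}. For instance, $\{2,3,4,5,7\}$, $\{2,3,5,6,8\}$ and $\{6,8,9,12\}$ are stable, while $\{1,2,3,4,6\}$ and $\{2,3,4,5,8\}$ are not. Neither is any finite set with observations on both sides of $0$, nor any finite set which is not contained in a line through $0$. The stable sets have much stronger properties than (R1).

\begin{theorem}\label{lip}
Let $S$ be a finite stable set.
\begin{itemize}
\item[(i)] If $p\in(1,\infty)$, $\mu_n\to\mu_0$ in the weak* sense and $\mu_0\ll\mu_n$, then {\rm(R2)} and {\rm(R3)} hold.
\item[(ii)] Set $\rho(\mu,\nu):=\max\{|\int e_{s-t}\,d(\mu-\nu)|:s,t\in S\cup\{0\}\}$. There is a constant $C_S$ such that for all measures $\mu,\nu$
\[
 |d_2(\mu)-d_2(\nu)|\le C_S\,\rho(\mu,\nu),
\]
and $0\le d_2(\nu,\mu)-d_2(\mu)\le2C_S\,\rho(\mu,\nu)$ if $\mu\ll\nu$.
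\end{itemize}
\end{theorem}

Let us mention related work. For $S=[1,N]$ assertion (iv) is classical, since the zeros of Szeg\H{o}'s orthogonal polynomials lie in the unit disc, cf.~\cite{GS}. For a fixed matrix, weighted least squares solutions are bounded independently of the weights, cf.~Stewart \cite{St}. In (iv) the matrix varies as well, together with the support of $\mu$.

Assertion (iii) concerns the singular matrices $(z_j^s)$ with $|z_j|=1$. In array processing these are known as ambiguities. Manikas and Proukakis \cite{MP} obtained them from equally spaced points, and further ones are constructed in \cite{MFPP,Pe}. These papers look for singular matrices. We have to decide whether \emph{every} one of them keeps its rank when the frequency $0$ is added. To the best of our knowledge this question has not been considered.

Section 2 reduces both theorems to two assertions on sets of integers. The first one, that the listed sets have bounded predictors, is proved in Section 3. The converse occupies the remaining sections. In Section 4 we treat sets which are close to being symmetric, mainly by counting lattice paths. In Section 5 we deform singular configurations of roots of unity. Section 6 applies the first and second order conditions for such deformations to one explicit configuration, and this leads back to the sets of Section 4.

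\section{General results}

Unless stated otherwise, $S$ has $N<\infty$ elements. Since $\Gamma$ is connected and trigonometric polynomials are real-analytic, the zero set of a non-zero $\tau\in\cT$ is nowhere dense.

\begin{proposition}\label{point}
Let $\mu_0$ have finite support. If $d_p(\mu_0)>0$ and $\cT$ has dimension less than $N$ in $L^p(\mu_0)$, then {\rm(R1)} fails for some sequence tending to $\mu_0$ in the weak* sense.
\end{proposition}

\begin{proof}
Let $\tau_1$ realize $d_p(\mu_0)$, let $\gamma$ be an atom with $\tau_1(\gamma)\ne1$, and let $\tau_0\in\cT\setminus\{0\}$ vanish on the support. Obtain $\mu_n$ by moving this atom to points $\gamma_n\to\gamma$ with $\tau_0(\gamma_n)\neq0$. Adding a multiple of $\tau_0$ to $\tau_1$ removes the error at $\gamma_n$ and leaves it unchanged at the other atoms. Hence $d_p(\mu_n)\le d_p(\mu_0)-|1-\tau_1(\gamma)|^p\mu_0(\{\gamma\})$.
\end{proof}

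For $G=\Z$ the dimension can be less than $N$ only if the support is finite. In this case the condition of \cite[Theorem 6.2(i)]{FK} is therefore necessary at each $\mu_0$.

\begin{remark}
If $S$ is infinite, (R1) can hold for all sequences with weak* limit $\mu_0$ only if $d_p(\mu_0)=0$. Indeed, approximate $\mu_0$ by measures with $n$ atoms. Move the atoms slightly so that $n$ of the functions $e_s$ become linearly independent on them. The resulting measures have error $0$.
\end{remark}

\begin{lemma}\label{conseq}
Assertion {\rm(iii)} of Theorem \ref{main} has the following consequences.
\begin{itemize}
\item[(A)] For each $\tau\in\cT\setminus\{0\}$ there is an $r\in1+\cT$ which vanishes at all zeros of $\tau$ in $\Gamma$.
\item[(B)] If a sum $u(x)=\sum_{j=1}^Nc_je_x(\gamma_j)$ vanishes on $S$, then $u(0)=0$.
\item[(D)] If $s,s'\in S$ and $s\ne s'$, then $S$ contains an integer multiple of $s-s'$.
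\end{itemize}
Moreover, $S=\{sx:s\in S_0\}$ for some $x\in G$ and some $S_0\subseteq\mathbb N$ with $\gcd S_0=1$.
\end{lemma}

\begin{proof}
(B) is immediate. On the zero set $Z$ of $\tau$ the space $\cT+\C1$ has dimension at most $N$. So its elements are determined on $Z$ by their values at $N$ or fewer points, and (A) follows.

Apply (A) to $e_s-e_{s'}$, whose zero set is the annihilator of the closed subgroup $\Z(s-s')$. Distinct characters of this annihilator are linearly independent. Hence some $e_t$, $t\in S$, equals $1$ on it, which is (D).

Suppose that a homomorphism $\varphi:G\to\mathbb Q$ takes both signs on $S$. Let its maximum and minimum on $S$ be attained at $s$ and $s'$. Then $\varphi(s-s')>\max_S|\varphi|$, contrary to (D). As $G$ is torsion-free, the elements of $S$ are therefore positive rational multiples of each other. Take for $x$ the appropriate generator of the group generated by $S$.
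\end{proof}

If $x\ne0$, then $e_x$ maps $\Gamma$ onto the unit circle $\T$. So (iii) holds for $\{sx:s\in S_0\}$ if and only if it holds for $S_0\subseteq\Z$. The same is true of the hypothesis and of the conclusion of the next lemma.

Call a set $E$ of $N$ points \emph{regular} if the restriction $\cT|_E$ has dimension $N$. In this case let $\tau_E\in\cT$ be the function which equals $1$ on $E$.

\begin{lemma}\label{dom}
Let $S\subseteq\Z$ and assume that the coefficients of the functions $\tau_E$ are bounded. Then there is a compact set $K\subseteq\cT$ such that for each $\tau\in\cT$ some $\tilde\tau\in K$ satisfies $|1-\tilde\tau|\le|1-\tau|$ everywhere.
\end{lemma}

\begin{proof}
Let $K$ be the closed convex hull of the $\tau_E$. Let $\mu$ have a finite support which contains a regular set. By Cramer's rule and the Cauchy--Binet formula, $\phi_{\mu,2}$ is the average of the $\tau_E$ with weights proportional to $|\det(z^s)_{z\in E,s\in S}|^2\prod_{z\in E}\mu(\{z\})$. This observation goes back to Jacobi, cf.~\cite{BT}. Thus
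\[
 \min_{\tilde\tau\in K}\int\big(|1-\tilde\tau|^2-|1-\tau|^2\big)\,d\mu\le0
\]
for these $\mu$, and by weak* density for all probability measures. The integral is convex in $\tilde\tau$ and affine in $\mu$, so the minimax theorem gives the assertion.
\end{proof}

The next two propositions will be proved in Section 3 and in Sections 4--6, respectively.

\begin{proposition}\label{suff}
For the sets of types {\rm(a)--(e)} the coefficients of the functions $\tau_E$ are bounded.
\end{proposition}

\begin{proposition}\label{nec}
If $S\subseteq\mathbb N$ satisfies {\rm(iii)}, $\gcd S=1$ and $N\ge4$, then $S$ is of one of the types {\rm(a)--(d)}.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{main} and \ref{lip}]
Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{point}. Lemma \ref{conseq} and Proposition \ref{nec} lead from (iii) to (v). If (iv) holds, the $\tau_E$ are bounded. Since any $N$ points are a limit of regular sets, (iii) follows.

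Assume (v). Proposition \ref{suff} and Lemma \ref{dom} provide a compact set $K$ which contains a minimizer for every $\mu$ and every $p$. This proves (iv). Put
\[
 \Delta(\mu,\nu):=\max_{\tau\in K}\Big|\int|1-\tau|^p\,d(\mu-\nu)\Big|.
\]
Then $|d_p(\mu)-d_p(\nu)|\le\Delta(\mu,\nu)$. If $p>1$ and $\mu\ll\nu$, we also have $0\le d_p(\nu,\mu)-d_p(\mu)\le2\Delta(\mu,\nu)$. The functions $|1-\tau|^p$, $\tau\in K$, form a compact set in the uniform norm. So weak* convergence gives $\Delta(\mu_n,\mu_0)\to0$, and hence (ii) and (R2). Represent $\phi_{\mu_n,p}$ by elements of $K$. By (R2) each of their limit points represents $\phi_{\mu_0,p}$, which gives (R3). Finally, $\Delta\le C_S\rho$ for $p=2$.
\end{proof}

From now on $G=\Z$, $\Gamma=\T$ and $e_s=z^s$, and $f'$ stands for $z\,df/dz$. Functions on finite sets are regarded as vectors and are multiplied pointwise. A vector or a polynomial is \emph{essentially real} if it is a scalar multiple of a real one.

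A \emph{relation} on a finite set $Z\subseteq\T$ is a non-zero $c\in\C^Z$ such that $u(m):=\sum cz^m$ vanishes on $S$. We often describe it by $u$. It is \emph{minimal} if its support is minimal. A set $E$ of $N$ points is \emph{critical} if $\dim\cT|_E=N-1$. Up to factors, it then carries exactly one relation $c$, and exactly one $\tau\in\cT\setminus\{0\}$ vanishes on it. If $\dim\cT|_Z=N-1$, the support of each minimal relation on $Z$ is contained in a critical subset of $Z$.

Replace the points $z_j$ of a critical set by $z_j\ee^{\ii\theta_j}$. The adjugate of the matrix $(z_j^s)$ is a non-zero multiple of the tensor product of $c$ and the coefficient vector of $\tau$. Therefore the differential of the determinant at $\theta=0$ is a non-zero multiple of
\begin{equation}\label{diff}
 \theta\mapsto\sum c\,\tau'\theta .
\end{equation}
It maps $\mathbb R^N$ onto $\C$ unless $c\tau'$ is essentially real.

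\section{Bounded predictors}

This section contains the proof of Proposition \ref{suff}. Put $\Pi_E(z):=\prod_{y\in E}(z-y)$. The coefficients of $\Pi_E$ are bounded, and the two extreme ones have modulus $1$. Let $I$ be a fixed interval of $N$ integers. Division by $\Pi_E$ shows that any fixed monomial coincides on $E$ with a unique element of $\cT(I)$, whose coefficients are bounded independently of $E$. This settles type (a).

\emph{Types} (b) \emph{and} (c). The set $B:=S\setminus\{a+b\}$ lies in an interval $I$ of $N$ integers, so $\cT(B)|_E$ is a hyperplane of $\C^E$. It is invariant under the antilinear involution $f\mapsto z^{a+b}\bar f$, which interchanges $1$ and $z^{a+b}$. The quotient space is one-dimensional. Hence $1-\lambda z^{a+b}$ coincides on $E$ with an element of $\cT(B)$ for some $\lambda$ of modulus $1$. This element is bounded by the preceding remark, and it equals $\tau_E-\lambda z^{a+b}$.

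\emph{Type} (d). A rotation of $E$ does not change the moduli of the coefficients of $\tau_E$. So we may assume
\[
 \Pi_E=\Pi:=z^4-\sigma_1z^3+\sigma_2z^2-\sigma_3z+1,\qquad \sigma_3=\bar\sigma_1,\quad\sigma_2\in\mathbb R .
\]
Express four monomials modulo $\Pi$ in the basis $1,z,z^2,z^3$. Their determinant is a polynomial in $\sigma_1,\sigma_2,\sigma_3$. By Cramer's rule the coefficients of $\tau_E$ are $F_s/F$, where $F$ is the determinant belonging to $S$, and in $F_s$ the exponent $s$ is replaced by $0$. Let $F^*$ arise from $F$ by interchanging $\sigma_1$ and $\sigma_3$. As $|F^*|=|F|$ for our values of the $\sigma_j$, it suffices to show that $F_s$ lies in the ideal $(F,F^*)$ of $\C[\sigma_1,\sigma_2,\sigma_3]$.

For the first two families this ideal is $(\sigma_1,\sigma_3)$, and on its zero set $\Pi$ is even. For the last two, one of $F,F^*$ is the Schur polynomial $\sigma_1(\sigma_1\sigma_3-1)-\sigma_2\sigma_3$. The ideal is then generated by
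\[
 (\sigma_1+\sigma_3)(\sigma_1\sigma_3-1-\sigma_2)\quad\text{and}\quad(\sigma_1-\sigma_3)(\sigma_1\sigma_3-1+\sigma_2).
\]
Its zero set consists of four curves, and at a general point of each the two generators have independent differentials. A complete intersection has no embedded components (Macaulay's unmixedness theorem), so the ideal is radical. The curves are the following.
\begin{itemize}
\item $\sigma_1=\sigma_3=0$. Here $\Pi$ is even.
\item $\sigma_2=0$ and $\sigma_1\sigma_3=1$. Here $\Pi$ divides $(z^3-\sigma_1^3)(z^3-\sigma_3)$.
\item $\sigma_3=\pm\sigma_1$ and $\sigma_2=\sigma_1^2\mp1$. Here $(z^2+\sigma_1z\pm1)\Pi$ is a polynomial in $z^3$.
\end{itemize}
In every case $\Pi$ divides a quadratic polynomial in $z^q$, where $q\in\{2,3\}$ divides four of the five elements of $S\cup\{0\}$. So the five monomials span at most three dimensions modulo $\Pi$. Hence $F_s$ vanishes on the zero set of the ideal and belongs to it.

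\emph{Type} (e). We may assume $\gcd S=1$. The divisibility condition then shows that the differences have no common divisor, and for $N\le2$ we are in type (a). Let $S=\{s,s',s''\}$ and suppose that $\|\tau_{E_n}\|\to\infty$. Since $\Pi_{E_n}$ divides $1-\tau_{E_n}$, a limit point $\tau$ of $\tau_{E_n}/\|\tau_{E_n}\|$ has three zeros on $\T$, counted with multiplicity.

Assume that no coefficient of $\tau$ vanishes. We use the classical triangle argument for trinomials, cf.~\cite{TW}. At a zero on $\T$ the three terms of $\tau$ form a triangle with prescribed side lengths. This leaves two possibilities for $(z^{s'-s},z^{s''-s})$, and hence for $z$. At a multiple zero the ratios of the terms are real, so the two possibilities coincide. A triple zero is excluded by Vandermonde's determinant. Thus $\tau$ has at most two zeros on $\T$, a contradiction.

So $\tau$ is a binomial, say with exponents $s,s'$. A subsequence of $(E_n)$ tends to a set $E$ of three distinct points on which $z^{s-s'}$ is constant. The function $z^{s''-s}$ is injective on $E$, so $E$ is critical. Its relation satisfies $\sum cz^s=\sum cz^sz^{s''-s}=0$. Three points of a circle are not collinear, so $cz^s$, and with it $c\tau'$, is not essentially real. By \eqref{diff} the denominator in Cramer's rule is a submersion at $E$. Its zero set near $E$ is a curve, namely the set of rotations of $E$. Since $s-s'$ divides an element of $S$, the numerators vanish on this curve too. So the quotients are bounded near $E$, a contradiction. \qed

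\section{Almost symmetric observation sets}

To the end of the paper $S$ satisfies the hypotheses of Proposition \ref{nec}. We put $a:=\min S$ and $D:=\max S-a$. A finite set is called \emph{symmetric} if it is symmetric about its midpoint.

Let $B\subseteq S$ be symmetric, with minimum $b_0$ and maximum $b_1=b_0+L$. The positive elements of $B-b_0$ are called \emph{steps}, and the elements of $[b_0,b_1]\setminus B$ are called \emph{holes}. Attach a variable $t_h$ to each step $h<L$, and put
\[
 t_L:=1,\qquad \tau_t:=1-\sum_ht_hz^h .
\]
Modulo $\tau_t$ each monomial $z^x$ is congruent to a unique element of $\cT([b_0,b_1-1])$. Let $V_x=(V_x(y))_y$ be the vector of its coefficients at the holes $y$. Then $V_x=0$ for $x\in B$.

A \emph{path} from $x<b_0$ moves to the right by steps and ends as soon as it reaches a point $\ge b_0$. Replacing $z^x$ by $\sum t_hz^{x+h}$ repeatedly, we see that $V_x(y)$ is the sum, over all paths from $x$ to $y$, of the products of the corresponding $t_h$.

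The conditions $t_{L-h}=-\bar t_h$, $h<L$, define a real form $\mathcal R$ of the space of the variables. For $t\in\mathcal R$ the function $\ii z^{-L/2}\tau_t$ is real on $\T$. If $t$ is also small, $\tau_t$ therefore has $L$ simple zeros on $\T$. Applying (A) to $z^{b_0}\tau_t$ we obtain
\begin{equation}\label{span}
 V_0\in\operatorname{span}\{V_y:y\in S\setminus B\}\quad\text{for all small }t\in\mathcal R .
\end{equation}
A polynomial identity in $t$ which follows from \eqref{span} holds for all complex $t$.

\begin{lemma}\label{sym}
If $S$ or $S\cup\{0\}$ is symmetric, then $S$ is of type {\rm(a)}, {\rm(b)} or {\rm(c)}.
\end{lemma}

\begin{proof}
Take $B=S$ in the first case and $B=S\setminus\{\max S\}$ in the second. Write $y^*:=b_0+b_1-y$. In the first case $V_0=0$. In the second, $\max S=0^*$, and the map $f\mapsto z^{b_0+b_1}\bar f$ shows that $V_{0^*}(y)=\overline{V_0(y^*)}$ on $\mathcal R$. In both cases \eqref{span} yields $|V_0(y)|=|V_0(y^*)|$ for small $t\in\mathcal R$, hence on all of $\mathcal R$.

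Let $h_0$ be the smallest step. We have $h_0<L$ because $B$ has at least three elements. A path from $0$ has at most $k:=\lceil b_0/h_0\rceil$ steps. Let $H(y)$ be the homogeneous part of degree $k$ of $V_0(y)$. It collects the paths with $k$ steps, none of which is $L$, and
\begin{equation}\label{top}
 |H(y)|=|H(y^*)|\quad\text{on }\mathcal R .
\end{equation}
If $b_0<y<b_0+h_0$, a path to $y^*$ must end with the step $L$. So $H(y^*)=0$, and hence $H(y)=0$. Consider $k-1$ steps $h_0$ followed by one more step. It follows that $kh_0=b_0$ and that no step other than $L$ lies strictly between $h_0$ and $2h_0$. Therefore each path counted by $H$ begins with $k-1$ steps $h_0$. Thus $H(y)=t_{h_0}^{k-1}t_{y+h_0-b_0}$ if $y+h_0\in B$, and $H(y)=0$ otherwise. Here $y+h_0\neq b_1$, because $b_1-h_0$ is not a hole.

Let $y$ be a hole with $y+h_0\in B$. By \eqref{top}, $|t_h|=|t_{h'}|$ on $\mathcal R$ for $h=y+h_0-b_0$ and $h'=y^*+h_0-b_0$. Since $h+h'\ne L$, we get $h=h'$. So $y$ is the midpoint of $B$, and $y-h_0\in B$ by symmetry. Consequently $B$ is an arithmetic progression with difference $h_0$, possibly without its midpoint. The midpoint can be missing only if $V_0\ne0$. Finally, $h_0$ divides $b_0$, so $h_0=1$.
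\end{proof}

\begin{lemma}\label{two}
Let $S=a+\{0,b,q,q+b,\dots,(k-1)q+b,kq\}$, where $0<b<q$, $2b\ne q$ and $k\ge2$. Then $S\cup\{0\}$ is symmetric.
\end{lemma}

\begin{proof}
Subtract $a$ from all positions, so that the predicted point becomes $x:=-a$. By (D), $x\equiv0$ or $x\equiv b$ modulo $q$.

Let $2b>q$, and obtain $B$ by omitting the point $kq$. The entries of $V_{kq}$ at the holes $q-b$ and $2q-b$ are $1$ and $-t_q$. By \eqref{span}, $V_x=V_x(q-b)V_{kq}$. The entries of $V_x$ have non-negative coefficients, so $V_x=0$. But the steps $q$ and $b$ lead from $x$ to $b-q$ and then to the hole $2b-q$. So this case does not occur.

Let $2b<q$, and obtain $B$ by omitting the point $0$. A path can enter the hole $kq-b$ only from $0$, by the step $L$. So \eqref{span} gives $V_x=V_x(kq-b)V_0$, and the right-hand side is the contribution of the paths through $0$. Hence no path from $x$ which avoids $0$ ends in a hole. If $x\ne b-q$, the steps $q$ and $q-b$ lead from $x$ to $-q$, then to $-b$, and then to the hole $q-b$. Thus $x=b-q$, which is the assertion.
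\end{proof}

\begin{lemma}\label{one}
Let $q$ divide $a$, let $D=kq$ with $k\geq2$, and let $P\subseteq\Z$ satisfy $0\in P=-P=P+q$. If $S$ consists of $P\cap[a,a+D]$ and one more point $y$, and $S$ is not symmetric, then $S$ is of type {\rm(d)}.
\end{lemma}

\begin{proof}
Take $B=S\setminus\{y\}$. By \eqref{span}, no path from $0$ ends in a hole other than $y$. Suppose that $P$ is not a group. Then there are $h,h'\in P\cap(0,q)$ with $h+h'\notin P$. Passing to $q-h$ and $q-h'$ if necessary, we may assume $h+h'>q$. A path reaches $a-q+h$, and from there the steps $h'$ and $h'+q$ lead to two different holes. So $P$ is a group. Changing $q$, we may assume $P=q\Z$ and $k=N-2$.

Use the coordinate $x=(m-a)/q-k/2$ for $m\in\Z$. Then $B$ becomes $\{-k/2,\dots,k/2\}$. The point $y$ becomes a number $\eta\neq0$ with $\eta\notin N/2+\Z$. The point $0$ becomes $-\xi$, where $\xi=k/2+a/q\ge N/2$. Put
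\[
 F_x(t):=\frac{\sin xt}{\sin t}\quad(N\text{ even}),\qquad F_x(t):=\frac{\cos xt}{\cos(t/2)}\quad(N\text{ odd}).
\]
For positive $x\in N/2+\Z$ this is a polynomial in $\cos t$ of degree $\lceil x\rceil-1$. Let $l:=\lceil N/2\rceil$ and consider the divided difference
\[
 v(x):=\sum_{j=1}^l\frac{F_x(t_j)}{\prod_{i\ne j}(\cos t_j-\cos t_i)}
\]
with real $t_j$, where $t_2=0$ if $N$ is odd. It is a sum of $N$ exponentials and vanishes on $B$. By (B), $v(\eta)=0$ implies $v(\xi)=0$.

Let $N\ge5$. Consider the point with $t_1=\pi$ and $t_3=t_2+2\pi$, the remaining free nodes being in general position. The value $v(\xi)$ is a polynomial in the $\cos t_j$, and we claim that it is non-zero at this point. If $N\ge6$ there is a free node. As a polynomial in its cosine, $v(\xi)$ has a leading coefficient which is a positive multiple of that of $F_\xi$. If $N=5$ the cosines are $-1,1,1$, and $4v(\xi)=2\xi^2-\frac32\pm2\xi>0$ since $\xi\geq\frac52$.

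On the other hand, $F_\eta$ has a simple pole at $\pi$, and $F_\eta(t_2+2\pi)\ne F_\eta(t_2)$. Add $\delta_1$ to $t_1$ and $\delta_2$ to $t_3$. Then
\[
 v(\eta)=A_1/\delta_1+A_2/\delta_2^{\,j},
\]
where $j=1$ for even $N$ and $j=2$ for odd $N$, and $A_1,A_2$ are real-analytic and non-zero at $\delta=0$. So $v(\eta)$ has zeros with arbitrarily small $\delta_1,\delta_2\ne0$, a contradiction.

Thus $N=4$, and by reflection we may assume $0<\eta<1$. If $\eta=\frac12$, then $q=2$ and $S$ belongs to one of the first two families in (d). Otherwise $F_\eta$ has simple poles at $\pi$ and $2\pi$. The equation $F_\eta(\pi+\delta_1)=F_\eta(2\pi+\delta_2)$ then defines $\delta_2$ as an analytic function of $\delta_1$ near $0$. It implies $(-1)^{\xi-1}F_\xi(\delta_1)=F_\xi(\delta_2)$. Hence $\xi$ is odd and $\delta_2=\pm\delta_1$, so that
\[
 -\sin(\eta\delta_1+\pi\eta)=\sin(\eta\delta_1\pm2\pi\eta)
\]
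identically. This means $\eta+1\equiv\pm2\eta$ modulo $2$, that is, $\eta=\frac13$. Then $q=3$, and $6$ divides $a$ because $\xi=1+a/3$ is odd.
\end{proof}

\section{Perturbation of roots of unity}

Put $\cW:=\cT+\C1$.

\begin{lemma}\label{first}
Let $E$ be a critical set for which $c\tau'$ is not essentially real.
\begin{itemize}
\item[(i)] For each real $\theta$ with $\sum c\tau'\theta=0$ there is a smooth family of sums $u_\varepsilon(m)=\sum_jc_j(\varepsilon)z_j(\varepsilon)^m$ vanishing on $S\cup\{0\}$, with $c(0)=c$ and $z_j(\varepsilon)=z_j\exp\big(\ii\varepsilon\theta_j+O(\varepsilon^2)\big)\in\T$.
\item[(ii)] If $f\in\cW$ vanishes on $E$, then $cf'\in\operatorname{span}\{c\tau',\overline{c\tau'}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{diff} the singular sets near $E$ form a manifold with tangent space $\{\theta:\sum c\tau'\theta=0\}$. They are critical, so their relations vary smoothly, and (B) gives (i). Differentiating $\sum c_j(\varepsilon)f(z_j(\varepsilon))=0$, we get $\sum cf'\theta=0$ on the tangent space. This is (ii).
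\end{proof}

Let $\Omega$ be the group of $D$-th roots of unity, $\omega:=\ee^{2\pi\ii/D}$, and let $\bar S$ be the image of $S$ in $\Z/D\Z$. It has $N-1$ elements, so $\dim\cT|_\Omega=N-1$. By (D) we can fix a multiple $s_0\in S$ of $D$. The functions
\[
 \tau_0:=z^a(z^D-1),\qquad r_0:=1-z^{s_0}
\]
vanish on $\Omega$, where $\tau_0'=Dz^a$ and $r_0'=-s_0$. In the rest of this section $c$ is a minimal relation on $\Omega$, with support $C$, such that $cz^a$ is not essentially real. By Lemma \ref{first}(ii),
\begin{equation}\label{lam}
 c\in\Lambda:=\operatorname{span}\{cz^a,\overline{cz^a}\}.
\end{equation}

\begin{lemma}\label{iso}
Let $c$ not be essentially real, let $|C|\ge4$, and assume that
\begin{equation}\label{isot}
 \sum c\theta^2=0\quad\text{whenever}\quad\sum c\theta=\sum\bar c\theta=0 .
\end{equation}
Then the non-zero entries of $c$ are $\gamma_1,-\gamma_1,\gamma_2,-\gamma_2$ for some $\gamma_1,\gamma_2$. Condition \eqref{isot} is satisfied if $D$ divides $a$.
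\end{lemma}

\begin{proof}
The form $\sum c\theta^2$ is non-degenerate on $\C^C$ and vanishes on a subspace of codimension two. So $|C|=4$, and the subspace equals its orthogonal complement. This complement is spanned by $1$ and $\chi:=\bar c/c$. Hence $\sum c\chi^j=0$ for $j=0,1,2$, and by conjugation for $j=-1$. By Vandermonde's determinant, $c$ has sum zero on each level set of the non-constant function $\chi$. This gives the first assertion.

If $D$ divides $a$, choose $r=1+\alpha z^a+\beta z^{a+D}$ with $r(1)=r'(1)=0$. On $\Omega$ we have $r=r'=0$ and $r''=a(a+D)$. The second order term of $\sum c_j(\varepsilon)r(z_j(\varepsilon))=0$ gives \eqref{isot} for real $\theta$, hence for complex $\theta$.
\end{proof}

The next lemma makes use of the fact that points of a critical set outside $C$ can be moved freely.

\begin{lemma}\label{extra}
Let $\tau_1\in\cT$ vanish on $C$, and let its zero set $Z_1$ in $\Omega$ satisfy $\dim\cT|_{Z_1}=N-2$. If $c\tau_1'\notin\Lambda$, then $D$ does not divide $a$, and $z^{a+D}\overline{\tau_1}\in\cW$. In particular, if $D$ divides $a$, then $c\tau'\in\Lambda$ for all $\tau\in\cT$ which vanish on $C$.
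\end{lemma}

\begin{proof}
Choose $E_0$ with $C\subseteq E_0\subseteq Z_1$, $|E_0|=N-1$ and $\dim\cT|_{E_0}=N-2$. Let $y$ run through a small punctured arc around a point of $\Omega\setminus Z_1$. Then $E_0\cup\{y\}$ is critical with relation $c$, and the functions
\[
 \tau_y:=\tau_0-\frac{\tau_0(y)}{\tau_1(y)}\tau_1,\qquad r_y:=r_0-\frac{r_0(y)}{\tau_0(y)}\tau_0
\]
vanish on it. Write $Jf:=cf'$. The vector $J\tau_y$ is close to $Dcz^a$, so it is not essentially real. It does not lie in $\Lambda$. Thus $\Lambda_y:=\operatorname{span}\{J\tau_y,\overline{J\tau_y}\}$ and $\Lambda$ are different planes, both invariant under conjugation. By Lemma \ref{first}(ii) and \eqref{lam}, both contain
\[
 Jr_y=-c\Big(s_0+D\frac{r_0(y)}{\tau_0(y)}z^a\Big),
\]
so this vector is essentially real. As $r_0/\tau_0$ is not constant, $z^a$ is not constant on $C$. In particular, $D$ does not divide $a$.

It follows that $J$ maps $\mathcal N:=\operatorname{span}\{\tau_0,r_0,\tau_1\}$ isomorphically onto $\Lambda+\Lambda_y$. Complex conjugation induces an antilinear involution $\iota$ of $\mathcal N$. It preserves $J^{-1}\Lambda=\operatorname{span}\{\tau_0,r_0\}$ and $J^{-1}\Lambda_y=\{f\in\mathcal N:f(y)=0\}$. The latter means that $\iota f=\chi\bar f$ on the arc, with a function $\chi$ independent of $f$. This function is rational, so the identity holds on $\T$.

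Put $h:=1+z^D+\dots+z^{s_0-D}$ and $\psi:=-z^{-D}\chi$. Division by $z^D-1$ shows that $f\mapsto\psi\bar f$ is an involution of $\operatorname{span}\{z^a,h\}$. So $\psi$ is a Laurent polynomial of modulus one, that is, a monomial. If $s_0>D$, then $z^a$ is the only monomial in this space, and $\psi$ is a multiple of $z^{2a}$. But then $\psi\bar h$ has degree $2a$, while $s_0-D\le a$. Hence $h=1$, $\psi$ is a multiple of $z^a$, and $\chi$ is a multiple of $z^{a+D}$.

For the last assertion, extend $C$ to a critical set $E\subseteq\Omega$. The elements of $\cT$ vanishing on $C$ are spanned by $\tau_0$ and by functions which are non-zero at exactly one point of $E$. The latter satisfy the hypotheses on $\tau_1$.
\end{proof}

\section{Arbitrary finite observation sets}

We now prove Proposition \ref{nec}. By Lemma \ref{sym} we may assume that \emph{neither $S$ nor $S\cup\{0\}$ is symmetric}, and we have to show that $S$ is of type (d). In particular $D\ge N$.

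By Vandermonde's determinant the set $E:=\{1,\omega,\dots,\omega^{N-1}\}$ is critical. As for a cyclic code, its relation is given by the generator polynomial:
\[
 g(X):=\prod_{s\in\bar S}(X-\omega^s)=\sum_{j=0}^{N-1}c_jX^j,\qquad u(m)=g(\omega^m).
\]
The advantage of this choice is that $u$ vanishes \emph{only} on $\bar S$. Since $\overline{u(\sigma-m)}=\sum\bar cz^{-\sigma}z^m$ and the relation is unique, for every integer $\sigma$
\begin{equation}\label{refl}
 \bar c\text{ is a multiple of }cz^\sigma\quad\text{if and only if}\quad\bar S=\sigma-\bar S .
\end{equation}
Taking $\sigma=2a$, we see that $cz^a$ is not essentially real. So Section 5 applies.

The zeros of $g$ lie on $\T$, hence $c_{N-1-j}=\lambda\bar c_j$ for some $\lambda$. If $|C|=2$, then $\bar S$ is a coset and $S$ is symmetric. If $|C|=3$, then $g=(X^k-\gamma_1)(X^k-\gamma_2)$ with $N=2k+1$, which Lemma \ref{two} excludes. Thus $|C|\ge4$.

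Whenever Lemma \ref{iso} applies to $c$, the entry $c_0$ is not paired with $c_{N-1}$, since otherwise $\lambda\bar c=-c$. So in this case
\begin{equation}\label{four}
 g=(X^k-1)(X^l-\gamma),
\end{equation}
where $k$ and $l$ divide $D$, and the pairs are $\{1,\omega^k\}$ and $\{\omega^l,\omega^{k+l}\}$.

\begin{lemma}\label{aper}
The set $\bar S$ has no non-zero period. Consequently, $z^t$ is constant on $C$ only if $D$ divides $t$.
\end{lemma}

\begin{proof}
Let a proper divisor $q$ of $D$ be a period. Then $g(\omega^qX)=g(X)$, so $z^q=1$ on $C$. Put $S_1:=S\cap[a,a+q-1]$ and $\zeta:=\ee^{2\pi\ii/q}$. For $\xi\in\Omega$ with $\xi^q\ne1$ define
\[
 \varphi_\xi(z):=\sum_{s\in S_1}\frac{(z/\xi)^s}{\prod_{t\in S_1\setminus\{s\}}(\zeta^s-\zeta^t)},\qquad\tau_1:=\frac{z^D-1}{z^q-\xi^q}\,\varphi_\xi .
\]
The set of frequencies of $\tau_1$ is exactly $S\setminus\{a+D\}$. The space $\cT|_\Omega$ is the direct sum of its restrictions to the cosets of the group generated by $\zeta$, each of dimension $|S_1|$. The function $\tau_1$ vanishes on all cosets but one, and on that one at the points $\xi\zeta^j$, $0\le j\le|S_1|-2$. So $\dim\cT|_{Z_1}=N-2$.

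On $C$ the function $\tau_1'$ is a non-zero multiple of $\varphi_\xi$. The functions $\varphi_{\xi\zeta^j}$, $j\in\Z$, span $\cT(S_1)$, whose restriction to $C$ has dimension $|C|-1\ge3$. Hence $\xi$ can be chosen with $c\tau_1'\notin\Lambda$. By Lemma \ref{extra}, $S\cup\{0\}$ is then symmetric, a contradiction.

Finally, if $z^t$ is constant on $C$, then $t$ is a period of the zero set of $u$.
\end{proof}

\begin{lemma}\label{div}
If $D$ divides $a$, then \eqref{four} holds with $k\ge2$.
\end{lemma}

\begin{proof}
Lemma \ref{iso} gives \eqref{four}. Suppose that $k=1$. Then
\[
 S=a+\{0,x,x+q,\dots,x+(l-1)q,lq\},
\]
where $D=lq$, $l\ge2$, $0<x<q$, $\gcd(x,q)=1$ and $2x\ne q$. In particular $q\ge3$.

Let $l\ge3$. The function $\tau=z^{a+x}(z^q-1)(z^q-\omega^q)\in\cT$ vanishes on $C$. By Lemma \ref{extra}, $c\tau'\in\operatorname{span}\{c,\bar c\}$. Since $c_1=-c_0$, we get $\tau'(1)=\tau'(\omega)$, that is, $\omega^{x+q}=-1$. Hence $2x=(l-2)q$, which forces $2x=q$, a contradiction.

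Let $l=2$ and $q\ge4$. For $j=1,2$ choose a $q$-th root of unity $\zeta_j$ with $\zeta_j^x=\ee^{2\pi\ii j/q}$. Then
\[
 m\mapsto\frac{\zeta_1^m-\zeta_1^x}{1-\zeta_1^x}-\omega^m\frac{\zeta_2^m-\zeta_2^x}{1-\zeta_2^x}
\]
is a relation on $\{1,\zeta_1,\omega,\omega\zeta_2\}$. It is the only one, because vanishing at $x$ and $x+q$ forces both parts to vanish at $x$. Its coefficients are $\frac12\pm\frac\ii2\cot\frac\pi q$ and $-\frac12\pm\frac\ii2\cot\frac{2\pi}q$. This contradicts Lemma \ref{iso}.

Let $l=2$ and $q=3$. Then $S$ is a translate of $\{0,1,4,6\}$ or of its negative. For $\beta\in\mathbb R$ put $\alpha:=\sqrt{\beta^2-\beta+1}$, and define a two-sided sequence by
\[
 v_{m+4}=\alpha(v_{m+3}+v_{m+1})-\beta v_{m+2}-v_m,\qquad(v_0,v_1,v_2,v_3)=(0,0,\alpha,\beta).
\]
One finds $v_4=v_6=0$, $v_5=1-\beta$, $v_7=\beta^2-2\beta$ and $v_{-1}=\alpha^2-\beta$. By induction, $v_{6+j}$ and $v_{-j}$ are asymptotic to $\beta^{j+1}$ as $\beta\to\infty$, for each $j\in\mathbb N$. So for $m\notin[0,6]$ the analytic function $\beta\mapsto v_m$ has only isolated zeros. For $\beta=1$ the characteristic roots are the primitive tenth roots of unity. The characteristic polynomial is real and reciprocal, so its roots stay simple and on $\T$ for $\beta$ near $1$. This contradicts (B).
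\end{proof}

We say that $c$ \emph{splits} if $z^a$ takes at most two values on $C$. If it takes two, let $C_1,C_2$ be its level sets. If it takes one, then $D$ divides $a$, and we let $C_1,C_2$ be the pairs in \eqref{four}. In both cases $c$ has sum zero on $C_1$ and on $C_2$. In the first case this follows from $u(0)=u(a)=0$.

The integers $t$ for which $z^t$ is constant on $C_1$ and on $C_2$ form a group $q\Z$, $q\in\mathbb N$. The number $q$ divides $a$, and $D=kq$ with $k\ge2$. If $C_1,C_2$ are the pairs in \eqref{four}, the two meanings of $k$ agree.

\begin{lemma}\label{split}
Assume that $c$ splits and $S$ is not of type {\rm(d)}. If $k\ge3$, then $a=q$. If $k=2$, then $C_1,C_2$ are not the pairs of a factorization \eqref{four}. In both cases $D$ does not divide $a$, and $\bar S=a-\bar S$.
\end{lemma}

\begin{proof}
Write $u=u_1+u_2$ according to $C_1,C_2$, and let $P$ be the set of common zeros of $u_1$ and $u_2$. It has period $q$ and contains $0$. By Lemma \ref{aper}, two zeros of $u$ which are congruent modulo $q$ but not modulo $D$ belong to $P$. Hence
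\[
 S=(P\cap[a,a+D])\cup S',
\]
where the elements of $S':=S\setminus P$ are incongruent modulo $q$. Their number $l$ is positive, again by Lemma \ref{aper}.

Choose distinct $v_1,\dots,v_k\in\T$ close to $1$. Let $Q(w):=\prod_j(1-v_jw)$, $1/Q(w)=\sum_ih_iw^i$ and $\nu:=a/q$. The functions
\[
 \tau:=z^aQ(z^q)\in\cT,\qquad r:=Q(z^q)\sum_{i<\nu}h_iz^{qi}\in1+\cT
\]
vanish on the union $Z$ of the sets $Z_j:=\{z:z^q=1/v_j\}$. Since $Z$ has $D$ points, $\dim\cT|_Z=N-1$. On $Z_j$ the function $\tau'$ is a non-zero constant, and
\[
 r'=R_j\tau',\qquad R_j:=\sum_{i<\nu}h_iv_j^{\nu-i}.
\]
The $R_j$ are distinct, since the $h_i$ are close to positive numbers and the $v_j$ are close to $1$. Let $b$ be a minimal relation on $Z$ whose support meets at least two of the $Z_j$. Then $b\tau'$ and $br'$ are independent. By Lemma \ref{first}(ii) there are constants $\alpha,\beta$ with
\begin{equation}\label{aff}
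 \overline{b\tau'}=(\alpha+\beta R_j)\,b\tau'\quad\text{on }Z_j,\qquad j=1,\dots,k .
\end{equation}
If $b\tau'$ is essentially real, this holds trivially.

Let $\zeta:=\ee^{2\pi\ii/q}$, and let $g_P$ be the monic polynomial with the simple zeros $\zeta^m$, $m\in P$. Its degree $\kappa$ satisfies $\kappa+l\le q$. Let $L_s$, $s\in S'$, be the Lagrange polynomials for the nodes $\zeta^s$, and put $f_\xi:=\sum_s\xi^sL_s$. For $\xi\ne1$ on a small arc around $1$,
\[
 m\mapsto g_P(\zeta^m)\big(\xi^m-f_\xi(\zeta^m)\big)
\]
is a relation on the points $\xi\zeta^j$, $0\le j\le\kappa$, and $\zeta^j$, $0\le j<\kappa+l$. It is the only one. Indeed, $S$ contains $k$ consecutive members of each residue class in $P$, so the part of a relation belonging to each $Z_j$ vanishes on $P$.

By \eqref{aff}, with $v_1=1$ and $v_2=\xi^{-q}$, the polynomials $g_P$ and $g_Pf_\xi$ are essentially real. The first fact means $P=-P$. Hence $l\geq2$ by Lemma \ref{one}. The second one gives
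\[
 \sum_s\xi^{-s}\bar L_s=\chi(\xi)\sum_s\xi^sL_s,\qquad|\chi(\xi)|=1,
\]
where $\bar L_s$ has the conjugate coefficients. Evaluation at a node shows that $\chi$ is a Laurent polynomial. So it is a multiple of $\xi^{-\sigma}$ for some integer $\sigma$. Comparing coefficients, we find that $S'=\sigma-S'$ and that $\bar L_{\sigma-s}$ is a multiple of $L_s$. Comparing the zeros of these two polynomials, we see that each $S'\setminus\{s\}$ is invariant modulo $q$ under translation by $\sigma$. Since $l\ge2$, so are $S'$ and $\{s\}$. Thus $q$ divides $\sigma$. Moreover $\sigma\ne2a+D$, because $S$ is not symmetric.

Let $k=2$. Then $\sigma\in\{2a+q,2a+3q\}$, and $S'$ lies in $(a,a+q)$ or in $(a+q,a+2q)$. So $S'$ is not a coset modulo $D$, which gives the assertion on \eqref{four}. Hence $D$ does not divide $a$, and $\sigma\equiv q\equiv a$ modulo $D$. Thus $\bar S=a-\bar S$.

Let $k\ge3$. Take $\xi_1,\xi_2,\xi_3\in\T$ close to $1$ and in general position, and let $v_j=\xi_j^{-q}$ for $j\le3$. There are $\gamma_1,\gamma_2\ne0$ for which $f:=\gamma_1f_{\xi_1/\xi_3}+\gamma_2f_{\xi_2/\xi_3}$ is non-zero and has degree less than $l-1$. As before,
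\[
 m\mapsto g_P(\zeta^m)\big(\gamma_1\xi_1^m+\gamma_2\xi_2^m-\xi_3^mf(\zeta^m)\big)
\]
is the only relation $b$ on the points $\xi_1\zeta^j$, $\xi_2\zeta^j$, $0\le j\le\kappa$, and $\xi_3\zeta^j$, $0\le j<\kappa+l-1$. It vanishes on $P\cup S'$, which is invariant under $m\mapsto\sigma-m$. So $\bar b$ is a multiple of $bz^\sigma$. On $Z$ the function $\overline{\tau'}$ is a multiple of $z^{-2a-D}\tau'$. Put $n:=(2a+D-\sigma)/q\neq0$. Then \eqref{aff} yields
\[
 (R_1-R_2)(v_2^n-v_3^n)=(R_2-R_3)(v_1^n-v_2^n).
\]
This holds on an open subset of $\T^k$, so it is an identity of Laurent polynomials. With respect to $v_1$, the leading term of $R_1$ is $\nu v_1^\nu$, and that of $R_j$, $j\ne1$, is $v_jv_1^{\nu-1}$. Comparison of the degrees gives $n=1$, and comparison of the leading coefficients gives $\nu=1$. Thus $a=q$ and $\sigma=a+D$, and the assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nec}]
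Suppose that $S$ is not of type (d). We claim that
\begin{equation}\label{mirror}
 D\text{ does not divide }a,\qquad\bar S=a-\bar S .
\end{equation}
If $c$ splits, this is Lemma \ref{split}. Otherwise write \eqref{lam} as $c(1-\alpha z^a)=\beta\overline{cz^a}$. Then $|1-\alpha z^a|$ has the same value for three values of $z^a$. So $\alpha=0$, and \eqref{refl} applies.

In particular $a<s_0<a+D$. Put
\[
 B_1:=S\cap[a,s_0],\qquad B_2:=S\cap(s_0,a+D).
\]
The functions $z^s$, $s\in B_1\cup B_2$, form a basis of $\cT|_E=\{\theta\in\C^E:\sum c\theta=0\}$. By \eqref{mirror}, the reflection $m\mapsto a+s_0-m$ maps $B_1$ onto itself, $B_2$ onto $B_2-D$, and $a+D$ to $s_0-D$. Since $S\cup\{0\}$ is not symmetric,
\begin{equation}\label{either}
 s_0>D\quad\text{or}\quad B_2\ne\emptyset .
\end{equation}

Let $\theta$ be real with $\sum cz^a\theta=0$. By \eqref{refl}, also $\sum c\theta=0$. We compare the family $u_\varepsilon$ of Lemma \ref{first} with its reflection
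\[
 u^*_\varepsilon(m):=\lambda\overline{u_\varepsilon(a+s_0-m)}=\sum_jc^*_j(\varepsilon)z_j(\varepsilon)^m,
\]
where $\lambda$ is chosen so that $c^*(0)=c$. Write $c^*(\varepsilon)-c(\varepsilon)=\ii\varepsilon b+O(\varepsilon^2)$. On $B_1$ both sums vanish. For $s\in B_2$ we have $u^*_\varepsilon(s)-u_\varepsilon(s)=u^*_\varepsilon(s)-u^*_\varepsilon(s-D)$. Hence
\begin{equation}\label{b}
 \sum bz^s=0\quad(s\in B_1),\qquad\sum bz^s=D\sum c\theta z^s\quad(s\in B_2).
\end{equation}
For $m\in D\Z$ the coefficients of $\varepsilon^2$ in $u_\varepsilon(m)$ and in $u^*_\varepsilon(m)$ are polynomials in $m$ of degree at most two, with quadratic term $-\frac{m^2}2\sum c\theta^2$. The first one vanishes at $0$ and $s_0$, the second one at $s_0-D$ and $s_0$. The second minus the first has the linear term $-m\sum b\theta$. Therefore
\begin{equation}\label{second}
 (s_0-D)\sum c\theta^2+2\sum b\theta=0 .
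\end{equation}

Put $M_s:=s_0-D$ for $s\in B_1$ and $M_s:=s_0+D$ for $s\in B_2$. These numbers are non-negative. Put $\ell_s:=u(s+a)$. By \eqref{b} and \eqref{second}, a vector $\theta=\sum x_sz^s$ satisfies $\sum_{s,t}M_tu(s+t)x_sx_t=0$ whenever $\sum\ell_sx_s=0$. This holds for real $\theta$, and hence for complex $\theta$. Since $z^a$ is not constant on $C$, not all $\ell_s$ vanish. So the quadratic form is divisible by the linear one, and there are numbers $\lambda_s$ with
\begin{equation}\label{key}
 (M_s+M_t)\,u(s+t)=\ell_s\lambda_t+\ell_t\lambda_s,\qquad s,t\in B_1\cup B_2 .
\end{equation}

Call $t\in B_1\cup B_2$ \emph{special} if $(u(s+t))_s$ is a multiple of $(\ell_s)_s$. By the uniqueness of the relation, $z^t$ is then a linear combination of $1$ and $z^a$ on $C$. If $c$ splits, it follows that $q$ divides $t$. If $c$ does not split, the combination has modulus one for three values of $z^a$. So one of its coefficients vanishes, and $t\in\{a,s_0\}$ by Lemma \ref{aper}.

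\emph{First case: $\ell_a\ne0$.} Then $c$ does not split, since otherwise $u$ vanishes on $q\Z$. Setting $s=t=a$ in \eqref{key} gives $\lambda_a=M_a$. Setting $t=a$ then gives $\lambda_s=M_s\ell_s/\ell_a$. Thus \eqref{key} becomes
\[
 (M_s+M_t)\big(u(s+t)-\ell_s\ell_t/\ell_a\big)=0 .
\]
So each $t$ with $M_t>0$ is special, and equals $a$ or $s_0$. Hence $B_2=\emptyset$. As $B_1$ has $N-1\ge3$ elements, also $s_0=D$. This contradicts \eqref{either}.

\emph{Second case: $\ell_a=0$.} Setting $t=a$ in \eqref{key} shows that $M_s$ has one and the same value $M$ for all $s$ with $\ell_s\ne0$. So these $s$ lie all in $B_1$ or all in $B_2$. It also follows from \eqref{key} that each $t$ with $\ell_t=0$ and $M_t>0$ is special.

Suppose that $s_0>D$. With $\lambda_t':=\lambda_t/(M+M_t)$, equation \eqref{key} becomes $u(s+t)=\ell_s\lambda_t'+\ell_t\lambda_s'$. Since $\bar c$ is a multiple of $cz^a$, this implies \eqref{isot}. By Lemma \ref{iso} we get \eqref{four}, and the pairs are the level sets of $z^a$. Lemma \ref{split} now gives $k\ge3$ and $a=q<D$, which is incompatible with $D<s_0<a+D$.

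Thus $s_0=D>a$, and $B_2\ne\emptyset$ by \eqref{either}. If $c$ splits, then $a=q$; for $k=2$ this follows from $a<D$. So whether $c$ splits or not, the set $B_2\subseteq(D,D+a)$ has no special element. Consequently $\ell_s\ne0$ on $B_2$ and $\ell_s=0$ on $B_1$. In other words, the image of $B_1$ modulo $D$ is
\[
 \bar B_1=\{s\in\bar S:s+a\in\bar S\}.
\]
If $s\in\bar B_1$, then $a-s\in\bar B_1$, so $2a-s\in\bar S$. By \eqref{mirror}, $s-a\in\bar S$, and hence $s-a\in\bar B_1$. So $\bar B_1$ has period $a$. It contains $0$ and none of $1,\dots,a-1$. Therefore $a$ divides $D$, and $B_1=\{a,2a,\dots,D\}$.

The set $B_2$ is symmetric about $D+a/2$, so its maximum $y$ is at least $D+a/2$. The difference $y-a$ lies strictly between $D-a$ and $D$, and so it does not belong to $S$. By (D), $2(y-a)\le a+D$. This forces $D=2a$ and $y=5a/2$. Hence $S=\{2,4,5,6\}$, which is of type (d). This contradiction completes the proof.
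\end{proof}

\end{document}
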